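# Convergence Rates for Time-Sampled Markov Chains without Bivariate Drift

Claude

*Autonomous unpublished manuscript*

**Abstract.** We bound the total variation distance to stationarity of a Markov chain observed at an independent random time. We assume a minorisation condition with constant $\epsilon$ for $P^\mu=\sum_n\mu\{n\}P^n$ on a set $C$, where $\mu$ has positive finite mean, and geometric drift of a *single* copy of the chain towards $C$. The main bound is explicit and needs no bivariate drift, reversibility or aperiodicity. When $PW\le\lambda W+b$ and $C=\{W\le d\}$ with $d>b/(1-\lambda)$, we determine the least expected number of iterations that guarantees a given accuracy, with its exact leading constant as $\epsilon\to0$.

## 1. Introduction.

Let $X_0,X_1,\ldots$ be a Markov chain on $\mathcal X$ with kernel $P$ and stationary distribution $\pi$. If the chain is periodic, or nearly so, then $\mathcal L(X_n)$ can remain far from $\pi$ long after the chain has explored its state space. One remedy is to report $X_S$ for a random time $S$ independent of the chain. Fix a distribution $\mu$ on the non-negative integers with mean $\bar\mu\in(0,\infty)$, and write $Q=P^\mu=\sum_n\mu\{n\}P^n$ and $T_j\sim\mu^{*j}$.

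The main theorem of Rosenthal (2003) bounds the distance from $\mathcal L(X_{m+T_j})$ to $\pi$. It assumes that $Q$ is minorised on a set $C$ with constant $\epsilon$, and that two independent copies of the chain drift into $C$ *simultaneously*. The second assumption is restrictive for the chains that motivate time-sampling. For a periodic chain it forces $C$ to meet every cyclic class. It is usually verified by enlarging $C$, which can make $\epsilon$ much smaller.

We remove this assumption. Under a drift condition for one copy, Theorem 2 and Corollary 3 give accuracy $\delta\le1/e$ after

$$(1+o(1))\,\frac{\ell}{\epsilon}\,\log\frac1\delta$$

expected iterations, as $\epsilon\to0$ with the other data fixed. The constant $\ell$ is explicit, and under Rosenthal's hypotheses it recovers the leading constant of his bound. If $\mu$ has span one, the sampling time still has the form $m+T_j$. For other $\mu$ we add independent uniform variables, and some such addition is necessary.

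Theorem 4 shows that, for the usual level-set drift condition, the method gives the best possible leading constant for every $\mu$. Theorem 5 returns to bivariate drift. For drift functions of additive form it strictly improves Rosenthal's bound, and it supplies the "$\epsilon$-improvement" that his construction could not give for non-degenerate $\mu$.

## 2. Drift conditions and known rates.

Write $\|\eta\|=\sup_A|\eta(A)|$ for the total variation norm, and $R_\mu(s)=\sum_n\mu\{n\}s^n$. All sampling times are independent of the chain, and their summands are independent of each other. The minorisation condition is

$$Q(x,\cdot)\ge\epsilon\,\nu(\cdot),\qquad x\in C, \tag{1}$$

where $0<\epsilon<1$ and $\nu$ is a probability measure. On $C$ we define the residual kernel $\widetilde Q(x,\cdot)=(Q(x,\cdot)-\epsilon\nu)/(1-\epsilon)$.

The *bivariate* drift condition asks for $\alpha>1$ and $h:\mathcal X^2\to[1,\infty)$ with

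$$(P\times P)h\le h/\alpha\quad\text{off } C\times C. \tag{2}$$

Let $A_\mu=\sup_{C\times C}(Q\times Q)h$ and $X_0'\sim\pi$. Under (1) and (2), the bound of Rosenthal (2003, Theorem 5) reads

$$\|\mathcal L(X_{m+T_j})-\pi\|\le(1-\epsilon)^j+\alpha^{-m-1}A_\mu^{j-1}E[h(X_0,X_0')]. \tag{3}$$

For small $\epsilon$, this gives accuracy $\delta$ after about $(\bar\mu+\log_\alpha A_\mu)\,\epsilon^{-1}\log(1/\delta)$ iterations. For the corresponding fixed-time bounds see Rosenthal (1995), Roberts and Tweedie (1999), and Douc et al. (2004).

We assume instead that there are $V:\mathcal X\to[1,\infty)$ and finite constants $\alpha>1$, $K\ge1$, $B\ge1$ with

$$PV\le\alpha^{-1}V+(1-\alpha^{-1})K\,\mathbf 1_C, \tag{4}$$

$$QV\le\epsilon+(1-\epsilon)BV\quad\text{on } C. \tag{5}$$

Condition (4) implies

$$P^nV\le\alpha^{-n}V+K,\qquad \pi(V)\le K. \tag{6}$$

The first inequality follows by iteration. For the second, let $n\to\infty$ and then $N\to\infty$ in $\pi(V\wedge N)\le\pi((\alpha^{-n}V+K)\wedge N)$. By (6), condition (5) always holds for some $B$, so it only names a constant. Since $\nu(V)\ge1$, it gives $\widetilde QV\le BV$ on $C$.

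These assumptions follow from those behind (3), with the same $C$, $\epsilon$ and $\alpha$. Example 3 shows that they are strictly weaker.

**Proposition 1.** *Suppose (1) and (2) hold with $A_\mu<\infty$. Let $\tau=\inf\{n\ge0:X_n\in C\}$ and $V(x)=E_x[\alpha^\tau]$. Then $V(x)\le h(x,y)$ for all $x,y$, and (4) and (5) hold with*

$$B=\frac{A_\mu-\epsilon}{1-\epsilon},\qquad K=\frac{A_\mu}{(\alpha-1)\sum_{n\ge1}\mu\{n\}\alpha^{-n}}.$$

**Proof.** Let $\tau'$ be the hitting time of $C\times C$ for two independent copies. By (2), $\alpha^nh(X_n,X_n')$ stopped at $\tau'$ is a supermartingale. Hence $V(x)\le E_{x,y}[\alpha^{\tau'}]\le h(x,y)$. On $C$ we therefore have $QV\le A_\mu$ and $V=1$, which gives (5).

Off $C$ we have $PV=V/\alpha$. So $V\le\alpha PV$ everywhere, and $P^nV\ge\alpha^{1-n}PV$ for $n\ge1$. Thus $PV\sum_{n\ge1}\mu\{n\}\alpha^{1-n}\le QV\le A_\mu$ on $C$, which gives (4). ∎

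In applications the drift often has the level-set form

$$PW\le\lambda W+b,\qquad C=\{W\le d\}, \tag{7}$$

with $W:\mathcal X\to[0,\infty)$, $0\le\lambda<1$ and $b>0$. Iterating gives $QW\le R_\mu(\lambda)W+b_\mu$, where $b_\mu=b(1-R_\mu(\lambda))/(1-\lambda)$. Both Rosenthal (2003, Theorem 4) and Hairer and Mattingly (2011, Theorem 1.3) then give convergence rates for $Q$, provided $d>2b/(1-\lambda)$. For $\lambda=0$ and $\mu\{1\}=1$, Brown and Khare (2026) find the optimal bound for every $d>b$.

Several results use only one-copy drift towards a general small set. Hairer and Mattingly (2011, Theorem 3.4) show that some Cesàro average of $P$ converges geometrically, but give no rate for it. Explicit rates for $P$ itself were obtained by Meyn and Tweedie (1994), Baxendale (2005) and Bednorz (2013). These need one-step minorisation and strong aperiodicity, and are necessarily poor for nearly periodic chains (Baxendale, 2005, Section 3.1).

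Much better rates are known for *reversible chains with non-negative spectrum*. Suppose $\mu\{r\}=1$. For such chains Baxendale (2005, Theorem 1.3, for $r=1$) and Jerison (2019, Theorem 1.8) obtain the rate

$$\max\{\alpha^{-1},(1-\epsilon)^{1/\ell}\},\qquad \ell=r+\log_\alpha\frac{A-\epsilon}{1-\epsilon}, \tag{8}$$

where $A$ is their upper bound for $P^rV$ on $C$. Qin and Hobert (2021) show that (8) is nearly optimal when $r=1$. We shall obtain the same exponent, to first order in $\epsilon$, for time-sampled chains that may be non-reversible and periodic.

## 3. Bounds for time-sampled chains.

Let $\kappa$ be a second distribution on the non-negative integers, and let $U_k\sim\kappa^{*k}$. Its role is to hide a small shift in time. Let $\omega$ be any number with

$$\|\nu P^\kappa-\nu P^\kappa P\|\le\omega. \tag{9}$$

One can always take $\omega=\operatorname{sh}(\kappa):=\frac12\sum_{n\in\mathbf Z}|\kappa\{n\}-\kappa\{n-1\}|$. For unimodal $\kappa$, this is the size of its largest atom.

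Our main result, proved in Section 5, is the following.

**Theorem 2.** *Suppose (1), (4), (5) and (9) hold, and $E[V(X_0)]<\infty$. Fix integers $m\ge0$ and $j\ge1$, and set*

$$\Delta(z)=(1-\epsilon)^j+\epsilon z\,\alpha^{-m-1}\sum_{i=0}^{j-1}\big((1-\epsilon)B\big)^i+\big(1-(1-\epsilon)^j\big)\,\omega\log_\alpha z .$$

*(i) We have*

$$\|\mathcal L(X_{m+T_j+U_1})-\pi\|\le\Delta\big(E[V(X_0)]+K+2\alpha K(j-1)\big).$$

*(ii) Suppose that $2\alpha^{-m}\le\rho<1$ and $\Delta\big(4K/\rho+2\alpha K(j-1)\big)\le\rho$. Let $n\ge0$ be an integer with $\alpha^nK\ge E[V(X_0)]$. Then for all $k\ge1$,*

$$\|\mathcal L(X_{n+km+T_{kj}+U_k})-\pi\|\le\rho^k .$$

The first two terms of $\Delta$ correspond to those of (3). In the setting of Proposition 1 we have $(1-\epsilon)B=A_\mu-\epsilon$. The third term is the price of dropping (2). To see how small that price is, put

$$L=\log_\alpha B,\qquad \ell=\bar\mu+L,\qquad D=\log_\alpha(18\alpha K/\epsilon)\ge1 .$$

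We say that $\mu$ has *span one* if the differences of points in its support have greatest common divisor 1.

**Corollary 3.** *Suppose (1), (4) and (5) hold. Let $0<\delta\le1/e$ and $\epsilon\le\theta\le1$, and let $n\ge0$ be an integer with $\alpha^nK\ge E[V(X_0)]$. In each case below there is a time $S$, whose law depends only on $\mu$ and the numerical constants, such that $\|\mathcal L(X_S)-\pi\|\le\delta$ and*

$$E[S]\le n+\Big(\frac{(1+\theta)\ell}{\epsilon}+2\bar\mu+4D+G\Big)\log\frac1\delta . \tag{10}$$

*(a) For any $\mu$, we can take $G=6D/\theta$. Here $S$ has the form $m'+T_{j'}$ plus a sum of $\lceil\log(1/\delta)\rceil$ uniform variables.*

*(b) If $\mu$ has span one, we can take $S$ of the form $m'+T_{j'}$, with $G=c_\mu D^2/\theta^2$. The constant $c_\mu$ depends only on $\mu$.*

*(c) If $\mu$ is a point mass and $P(x,\cdot)\ge\frac12\delta_x$ for all $x$, we can take $S$ non-random, with $G=18D^2/\theta^2$.*

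**Proof.** Suppose first that $\kappa$ has mean $\bar\kappa$ and satisfies (9) with $\omega=\theta/(6D)$. Put

$$k=\lceil\log(1/\delta)\rceil,\qquad x=k^{-1}\log(1/\delta)\in[\tfrac12,1],\qquad \rho=e^{-x}\in[\tfrac13,\tfrac23],$$

$$j=\lceil(1+\theta)x/\epsilon\rceil,\qquad m=\lfloor(j-1)L+2D\rfloor .$$

Then $m\ge D$, so $2\alpha^{-m}\le\rho$. Since $j-1\le2/\epsilon$,

$$z:=4K/\rho+2\alpha K(j-1)\le16\alpha K/\epsilon\le\alpha^D .$$

The second term of $\Delta(z)$ is at most $zB^{j-1}\alpha^{-m-1}\le\alpha^{-D}\le\theta/18$. The third is at most $\theta/6$. Their sum is thus at most $2\theta/9$, while concavity in $\theta$ gives

$$\rho-(1-\epsilon)^j\ge e^{-x}(1-e^{-\theta x})\ge\theta\rho(1-\rho)\ge2\theta/9 .$$

By Theorem 2(ii), the time $S=n+km+T_{kj}+U_k$ gives accuracy $\rho^k=\delta$. Also

$$E[S]\le n+k\big((j-1)\ell+\bar\mu+2D+\bar\kappa\big).$$

As $k\le2\log(1/\delta)$, this proves (10) for any $G\ge2\bar\kappa$. It remains to choose $\kappa$.

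For (a), take $\kappa$ uniform on $\{0,\ldots,\lceil6D/\theta\rceil-1\}$.

For (b) we use the standard device of extracting a Bernoulli part; see Mattner and Roos (2007) for sharper estimates. Since $\mu$ has span one, some $\mu^{*r_0}$ charges two consecutive integers. It is therefore a mixture that gives some weight $p>0$ to the uniform law on these two integers. The functional $\operatorname{sh}$ is convex and does not increase under convolution. Moreover $\operatorname{sh}(\mathrm{Bin}(N,\frac12))\le(N+1)^{-1/2}$. So, with $N\sim\mathrm{Bin}(r,p)$,

$$\operatorname{sh}(\mu^{*r_0r})\le E[(N+1)^{-1/2}]\le\big(E[(N+1)^{-1}]\big)^{1/2}\le(pr)^{-1/2}.$$

Take $\kappa=\mu^{*r_0r}$ with $r=\lceil36D^2/(p\theta^2)\rceil$. Then $T_{kj}+U_k$ has the law of $T_{k(j+r_0r)}$, and $c_\mu=74r_0\bar\mu/p$ suffices.

For (c), write $P=(I+P_0)/2$ with $P_0$ a Markov kernel. Then $P^r$ is a binomial mixture of powers of $P_0$, and $P^r-P^{r+1}=\frac12P^r(I-P_0)$. Hence $\|\nu P^r-\nu P^{r+1}\|\le\frac12(r+1)^{-1/2}$. Take $\kappa$ to be the point mass at $r=\lfloor9D^2/\theta^2\rfloor$. ∎

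If $\mu$ and $\alpha$ are fixed and $K$ is bounded, then $D=O(\log(1/\epsilon))$. Taking $\theta=\epsilon^{1/4}$, the coefficient of $\log(1/\delta)$ in (10) is $(1+o(1))\ell/\epsilon$ in all three cases. This is the first-order cost given by (3) under bivariate drift, and by (8) for reversible chains with non-negative spectrum. Part (c) shows that lazy chains attain it at a fixed time, without reversibility.

Condition (5) controls a ratio, so a good choice of $V$ can make $L$ much smaller than $\log_\alpha\sup_CQV$. Under (7), this leads to the optimal constant. Let $t_*(\epsilon,\delta)$ be the infimum of $E[S]$ over all laws of $S$ such that $\|\mathcal L(X_S)-\pi\|\le\delta$ for *every* chain that satisfies (1) and (7) and starts in $C$.

**Theorem 4.** *Fix $\mu$ with $0<\bar\mu<\infty$, and fix $0\le\lambda<1$, $b>0$ and $d>b/(1-\lambda)$. Then, uniformly in $0<\delta\le1/e$,*

$$\lim_{\epsilon\to0}\frac{\epsilon\,t_*(\epsilon,\delta)}{\log(1/\delta)}=\ell_*:=\bar\mu+\frac{b_\mu}{(1-\lambda)d-b}.$$

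*If $\mu$ has span one, the limit is the same when $S$ is restricted to the form $m+T_j$.*

**Proof.** For the upper bound, fix $s>0$ and put

$$V=1+sW,\qquad \alpha^{-1}=\frac{1+s(\lambda d+b)}{1+sd}<1 .$$

We have $PV-\alpha^{-1}V\le1+sb+s\lambda W-\alpha^{-1}(1+sW)$. The right side is affine in $W$, equals $1-\alpha^{-1}+sb$ at $W=0$, and vanishes at $W=d$. Hence (4) holds with $K=1+sb/(1-\alpha^{-1})$. Also $QV\le(1+sb_\mu)V$, so (5) holds with $B=(1+sb_\mu)/(1-\epsilon)$. As $\epsilon\to0$,

$$L\to\frac{\log(1+sb_\mu)}{\log\alpha}\le\frac{sb_\mu}{1-\alpha^{-1}}=\frac{(1+sd)\,b_\mu}{(1-\lambda)d-b}.$$

Since $V\le1+sd$ on $C$, the integer $n$ in Corollary 3 can be chosen independently of $\epsilon$ and $\delta$. Apply part (a), or part (b) if $\mu$ has span one. Letting $\epsilon\to0$, and then $s,\theta\to0$, gives the upper bound.

For the lower bound we use a chain with an absorbing state, as do Qin and Hobert (2021) and Brown and Khare (2026). Fix $d'>d$, and put $p=b/d'$ and $q=1-\lambda-p>0$. Start from 0 the two-state chain that moves $0\to1$ with probability $p$ and $1\to0$ with probability $q$. It is at 0 at time $i$ with probability $(q+p\lambda^i)/(1-\lambda)$. So the number $N_n$ of its visits to 0 at times $0,\ldots,n-1$ satisfies

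$$E[N_n]=\frac q{1-\lambda}\Big(n+\frac pq\cdot\frac{1-\lambda^n}{1-\lambda}\Big). \tag{11}$$

In particular $E[N_{T_1}]=q\ell'/(1-\lambda)$, where $\ell'$ is $\ell_*$ with $d'$ in place of $d$.

Now add an absorbing state $*$. From 0 the new chain jumps to $*$ with probability $u$, and otherwise moves as before. With $W(*)=W(0)=0$ and $W(1)=d'$, condition (7) holds, $C=\{0,*\}$, and $\pi=\delta_*$. The probability

$$Q(0,\{*\})=E\big[1-(1-u)^{N_{T_1}}\big]$$

is continuous in $u$. By dominated convergence it is asymptotic to $uE[N_{T_1}]$ as $u\to0$. Thus (1) holds with $\nu=\delta_*$ for some $u\sim\epsilon(1-\lambda)/(q\ell')$.

If $S$ gives accuracy $\delta$ from $X_0=0$, then Jensen's inequality yields $\delta\ge E[(1-u)^{N_S}]\ge(1-u)^{E[N_S]}$. By (11),

$$E[S]\ge\frac{1-\lambda}{q}\cdot\frac{\log(1/\delta)}{-\log(1-u)}-\frac p{q(1-\lambda)}=(1-o(1))\frac{\ell'}\epsilon\log\frac1\delta ,$$

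uniformly in $\delta\le1/e$. Finally let $d'\downarrow d$. ∎

**Remark.** Put $v=b/(1-\lambda)$. Applying the Hairer–Mattingly bound to $Q$ and optimising its parameters gives the leading constant $\bar\mu d/(d-2v)$, for $d>2v$ only. Theorem 4 covers all $d>v$, and its constant is strictly smaller, since $b_\mu\le b\bar\mu$ gives $\ell_*\le\bar\mu d/(d-v)$. The threshold $v$ is intrinsic, in that $\ell_*\to\infty$ as $d\downarrow v$. For $\lambda=0$ and $\mu\{1\}=1$ we get $\ell_*=d/(d-b)$, in agreement with Brown and Khare (2026).

When (2) does hold, our argument needs no smoothing. The next result is also proved in Section 5.

**Theorem 5.** *Suppose (1) and (2) hold, and $(\widetilde Q\times\widetilde Q)h\le\bar Bh$ on $C\times C$. Then for $m\ge0$ and $j\ge1$, with $X_0'\sim\pi$,*

$$\|\mathcal L(X_{m+T_j})-\pi\|\le(1-\epsilon)^j+\epsilon\,\alpha^{-m-1}E[h(X_0,X_0')]\sum_{i=0}^{j-1}\big((1-\epsilon)\bar B\big)^i .$$

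*If $h(x,y)=\frac12(V(x)+V(y))$ with $V\ge1$, we can take $(1-\epsilon)\bar B=A_\mu-\epsilon$.*

Every $h$ constructed in Rosenthal (2003, Proposition 2) has this additive form. For such $h$, the factor $A_\mu^{j-1}$ in (3) is replaced by $u_j=\epsilon\sum_{i<j}(A_\mu-\epsilon)^i$. From $u_1=\epsilon$ and $u_{j+1}=(A_\mu-\epsilon)u_j+\epsilon$, induction gives $u_j<A_\mu^{j-1}$ for all $j\ge1$. If $A_\mu-\epsilon\ge1/(1-\epsilon)$, then moreover $u_j\le(A_\mu-\epsilon)^{j-1}$. In that range we obtain the improvement sought in the closing remark of that paper. For $\mu\{1\}=1$ it is due to Roberts and Tweedie (1999).

## 4. Examples.

The first example compares numerical bounds. The other two test the terms in (10).

**Example 1.** *A numerical comparison.*

We take the constants that enter the numerical bounds of Rosenthal (2003, Example 1). Thus $\mu$ is uniform on $\{1,\ldots,20\}$, $\epsilon=0.003459$, and $PW\le0.9W+10\cdot\mathbf 1_C$ with $C=\{W\le d\}$ and $d=200$. The better of his two bounds needs about 120,700 iterations for accuracy $0.01$.

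Let $V=1+W/d$. Then (4) holds with $\alpha^{-1}=0.95$ and $K=1+200/d$. Since $QW\le0.4W+60.471$, condition (5) holds for any $B\ge1+60.471/((1-\epsilon)d)$. Let $X_0\in C$. We apply Theorem 2(ii) with $n=0$, $j=320$, $k=5$, $\rho=0.398$, and $\kappa$ uniform on $\{0,\ldots,N-1\}$, so that $\omega=1/N$.

| $d$ | $K$ | $B$ | $m$ | $N$ | expected iterations |
|---|---|---|---|---|---|
| 200 | 2 | 1.304 | 1800 | 1500 | 29,547.5 |
| 50 | 5 | 2.214 | 5100 | 1700 | 46,547.5 |

In both rows the three terms of $\Delta$ are at most $0.330$, $0.004$ and $0.063$, and $\rho^5<0.01$. The first row reduces the earlier count by a factor of four. In the second row $C$ is a lower level set, for which none of the constructions in Rosenthal (2003, Proposition 2) gives $\alpha>1$.

**Example 2.** *The leading term is sharp even under bivariate drift.*

Fix $\alpha>1$ and integers $r\ge1$ and $L_0\ge0$. Let $\mu\{r\}=1$ and $\ell_0=r+L_0$. The following chain is an unrolled version of one in Qin and Hobert (2021). It moves along the path $0\to1\to\cdots\to N\to*$, where $*$ is absorbing, except that from each multiple of $\ell_0$ below $N$ it jumps to $*$ with probability $\epsilon$. Let $C$ consist of $*$ and the multiples of $\ell_0$.

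Then (1) holds with $\nu=\pi=\delta_*$. Condition (2) holds for the bounded function $h(x,y)=E_{x,y}[\alpha^{\tau'}]$, with $\tau'$ as in the proof of Proposition 1. Two copies started in $C$ are both in $C$ after $\ell_0$ steps, so $A_\mu\le\alpha^{L_0}$. Proposition 1 therefore gives constants, independent of $N$, for which $K$ is bounded and $\ell\to\ell_0$ as $\epsilon\to0$.

Started from 0, the chain is unabsorbed at time $n\le N$ with probability $(1-\epsilon)^{\lceil n/\ell_0\rceil}$. If one law of $S$ gives accuracy $\delta$ for all $N$, then

$$\delta\ge E\big[(1-\epsilon)^{1+S/\ell_0}\big]\ge(1-\epsilon)^{1+E[S]/\ell_0}.$$

Hence $E[S]\ge(1-o(1))(\ell/\epsilon)\log(1/\delta)$ for $\delta\le1/e$. For these parameters, assuming (2) does not lower the worst-case cost at first order.

**Example 3.** *Motion around a cycle.*

On $\{0,\ldots,N-1\}$, with $N\ge2$, let the chain move from $x$ to $x-1$ modulo $N$. Let $X_0=0$ and $C=\{0\}$. Condition (2) fails, since copies started apart never meet. However, (1), (4) and (5) hold with $\epsilon=\frac12$, $\nu=Q(0,\cdot)$, $V(x)=2^x$, $\alpha=2$ and $K=B=2^N$. For fixed $\mu$, both $\ell$ and $D$ are of order $N$. Take $\delta=1/e$.

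If $\mu$ is concentrated on one residue class modulo $N$, then $X_{m+T_j}$ is non-random. So the span condition in Corollary 3(b) is necessary.

If $\mu$ has span one and finite variance $\sigma^2$, Chebyshev's inequality gives

$$\|\mathcal L(X_{m+T_j})-\pi\|\ge\frac34-\frac{4\sigma\sqrt j+1}N .$$

Thus $j$ must be at least of order $N^2$, and the order $D^2$ in (b) cannot be reduced. Part (a) needs only $O(N)$ iterations.

Finally, modify the chain so that it leaves 0 with probability $N^{-1/2}$ and otherwise stays there. Take $V(x)=\alpha^x$ with $\alpha^N=\sqrt N$. Then $PV\le V+1$, and we can use $K=2/(1-\alpha^{-1})$ and $B=1+2\bar\mu$. Now $\ell/\epsilon=O(N/\log N)$, while $D$ is of order $N$. The set $\{1,\ldots,\lfloor N/2\rfloor\}$ has stationary mass tending to $\frac12$, and it cannot be reached before time $N/2$. So $E[S]$ must be at least of order $N$, and a term of order $D$ is needed in (a).

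## 5. Proofs of Theorems 2 and 5.

Since $P$ and $Q$ commute, we may regard $P^mQ^j$ as a stock of $m$ ordinary steps and $j$ regeneration attempts, to be spent in any order. Two copies need not make their attempts at the same time. If both first succeed on the same attempt, they differ only in the number of ordinary steps left. We keep this difference small by giving both copies the same timetable, and then hide it with $P^\kappa$.

The ingredients that we borrow are Nummelin's (1984) splitting, the supermartingale of Rosenthal (1995), and the averaging of time shifts used in shift-coupling (Aldous and Thorisson, 1993; Roberts and Rosenthal, 1997). What we add is the timetable, which keeps the expected shift logarithmic in the number of attempts.

A *schedule* started from a probability measure $\xi$ is a process $(Y_t,a_t,c_t)_{t\ge0}$, adapted to a filtration $(\mathcal F_t)$, with $Y_0\sim\xi$ and $a_0=c_0=0$. At each time $t$ it makes one of two moves, chosen in an $\mathcal F_t$-measurable way.

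1. *An ordinary step.* Given $\mathcal F_t$, we draw $Y_{t+1}\sim P(Y_t,\cdot)$, and set $(a_{t+1},c_{t+1})=(a_t+1,c_t)$.
2. *An attempt*, allowed only if $Y_t\in C$. Given $\mathcal F_t$, we draw $Y_{t+1}\sim\widetilde Q(Y_t,\cdot)$, and set $(a_{t+1},c_{t+1})=(a_t,c_t+1)$.

A schedule thus follows the branch on which every attempt fails. For $i\ge0$, let $t_i$ be the time of the attempt made with $c_t=i$, and let $\sigma_i=a_{t_i}$. Both are infinite if there is no such attempt. Write $w_i=\epsilon(1-\epsilon)^i$.

**Lemma 6.** *Under (1), every schedule started from $\xi$ satisfies the inequality of measures*

$$\xi P^mQ^j\ge\sum_{i=0}^{j-1}w_i\,E\big[\mathbf 1_{\{\sigma_i\le m\}}\,\nu P^{m-\sigma_i}Q^{j-1-i}\big].$$

**Proof.** Let $f\ge0$ be bounded and measurable. The events $\Omega_t=\{a_t\le m,\ c_t<j\}$ decrease in $t$. Put

$$\Psi_t=(1-\epsilon)^{c_t}\,(P^{m-a_t}Q^{j-c_t}f)(Y_t)\quad\text{on }\Omega_t,$$

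and $\Psi_t=0$ elsewhere.

At an ordinary step on $\Omega_t$, we have $E[\Psi_{t+1}\mid\mathcal F_t]=\Psi_t$ if $a_t<m$, and $\Psi_{t+1}=0$ if $a_t=m$. At an attempt on $\Omega_t$, let $\phi=P^{m-a_t}Q^{j-1-c_t}f$. By commutativity,

$$\Psi_t=(1-\epsilon)^{c_t}Q\phi(Y_t)=w_{c_t}\nu(\phi)+(1-\epsilon)^{c_t+1}\widetilde Q\phi(Y_t)\ge w_{c_t}\nu(\phi)+E[\Psi_{t+1}\mid\mathcal F_t].$$

Take expectations and sum over $t$. Since $\Psi_t\ge0$ and $E[\Psi_0]=\xi P^mQ^jf$, the lemma follows. ∎

The *timetabled schedule* makes an attempt exactly when $Y_t\in C$ and $a_t\ge Lc_t$, where $L=\log_\alpha B$. A copy that is ahead of time therefore passes up its chances to regenerate. The next lemma shows that it nevertheless falls only slightly behind.

**Lemma 7.** *Under (1), (4) and (5), if $\xi(V)<\infty$, then the timetabled schedule started from $\xi$ satisfies, for every $i\ge0$,*

$$\sigma_i\ge Li\qquad\text{and}\qquad E[\alpha^{\sigma_i-Li}]\le\xi(V)+\alpha Ki .$$

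**Proof.** The first claim holds by construction. For the second, let $\Phi_t=\alpha^{a_t-Lc_t}V(Y_t)$.

At an attempt, $E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t$, because $\widetilde QV\le\alpha^LV$ on $C$. By (4), the same holds at an ordinary step from outside $C$. An ordinary step from inside $C$ occurs only if $a_t<Lc_t$. So in all cases (4) gives

$$E[\Phi_{t+1}\mid\mathcal F_t]\le\Phi_t+(1-\alpha^{-1})K\,\alpha^{a_t+1-Lc_t}\,\mathbf 1_{\{a_t<Lc_t\}} .$$

The pairs $(a_t,c_t)$ are distinct, and $c_t\le i$ for $t<t_i$. Along every path, the sum of the last term over $t<t_i$ is therefore at most

$$(1-\alpha^{-1})K\sum_{c=1}^{i}\ \sum_{0\le a<Lc}\alpha^{a+1-Lc}\le\alpha Ki .$$

Hence $E[\Phi_{t\wedge t_i}]\le\xi(V)+\alpha Ki$ for all $t$. Now $\Phi_{t\wedge t_i}\ge\alpha^{a_{t\wedge t_i}-Li}$, and $a_{t\wedge t_i}$ increases to $\sigma_i$, even when $t_i=\infty$. Monotone convergence completes the proof. ∎

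**Proof of Theorem 2.** Let $M=P^mQ^jP^\kappa$. We first show that, for probability measures $\xi,\xi'$ and finite $z$,

$$\|\xi M-\xi'M\|\le\Delta(z)\qquad\text{whenever}\quad z\ge\xi(V)+\xi'(V)+2\alpha K(j-1). \tag{12}$$

Run independent timetabled schedules from $\xi$ and $\xi'$, giving variables $\sigma_i$ and $\sigma_i'$. Let $\eta_i=\max(\sigma_i,\sigma_i')-Li$ and $\Gamma_i=\{\max(\sigma_i,\sigma_i')\le m\}$. For $i<j$, Lemma 7 gives $|\sigma_i-\sigma_i'|\le\eta_i$ and $E[\alpha^{\eta_i}]\le z$. By the inequalities of Jensen and Markov,

$$E|\sigma_i-\sigma_i'|\le\log_\alpha z,\qquad \mathbf P(\Gamma_i^c)\le z\,\alpha^{-m-1}B^i . \tag{13}$$

Define

$$\zeta=\sum_{i=0}^{j-1}w_i\,E\big[\mathbf 1_{\Gamma_i}\,\nu P^{m-\sigma_i}Q^{j-1-i}P^\kappa\big],$$

and define $\zeta'$ in the same way with $\sigma_i'$. By Lemma 6, $\xi M-\zeta$ and $\xi'M-\zeta'$ are non-negative measures. Each has mass $(1-\epsilon)^j+\sum_{i<j}w_i\mathbf P(\Gamma_i^c)$. Consequently

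$$\|\xi M-\xi'M\|\le(1-\epsilon)^j+\sum_{i<j}w_i\mathbf P(\Gamma_i^c)+\|\zeta-\zeta'\| . \tag{14}$$

All the kernels here commute and do not increase total variation distance. Telescoping (9) therefore gives

$$\|\nu P^aQ^cP^\kappa-\nu P^{a'}Q^cP^\kappa\|\le\omega|a-a'|$$

for all integers $a,a',c\ge0$. Hence $\|\zeta-\zeta'\|\le\omega\sum_{i<j}w_iE|\sigma_i-\sigma_i'|$. Substituting this and (13) into (14), and using $\sum_{i<j}w_i=1-(1-\epsilon)^j$, proves (12).

Part (i) follows from (12) and (6), with $\xi=\mathcal L(X_0)$ and $\xi'=\pi$.

For part (ii), let $\mathcal M$ be the set of probability measures $\xi$ with $\xi(V)\le2K/\rho$. Let $\xi,\xi'\in\mathcal M$. By (12), $\|\xi M-\xi'M\|\le\rho$. So $\xi M$ and $\xi'M$ dominate a common non-negative measure $\chi$ of mass exactly $1-\rho$. The probability measures $\xi_1=(\xi M-\chi)/\rho$ and $\xi_1'=(\xi'M-\chi)/\rho$ satisfy

$$(\xi-\xi')M=\rho\,(\xi_1-\xi_1').$$

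The kernel $M$ is a mixture of powers $P^r$ with $r\ge m$. By (6) and the assumption $2\alpha^{-m}\le\rho$,

$$\xi_1(V)\le\rho^{-1}\big(\alpha^{-m}\cdot2K/\rho+K\big)\le2K/\rho .$$

Thus $\xi_1\in\mathcal M$, and likewise $\xi_1'\in\mathcal M$. By induction, $\|(\xi-\xi')M^k\|\le\rho^k$ for all $k$.

By (6) and the choice of $n$, both $\mathcal L(X_n)$ and $\pi$ lie in $\mathcal M$. Since $\mathcal L(X_n)M^k=\mathcal L(X_{n+km+T_{kj}+U_k})$ and $\pi M^k=\pi$, part (ii) follows. ∎

**Proof of Theorem 5.** Run two schedules $Y$ and $Y'$ together from $(X_0,X_0')$, with conditionally independent moves. Both make an attempt when $(Y_t,Y_t')\in C\times C$, and both make an ordinary step otherwise. They then share the variables $a_t$, $c_t$ and $\sigma_i$.

By hypothesis, $\alpha^{a_t}\bar B^{-c_t}h(Y_t,Y_t')$ is a non-negative supermartingale. On $\{t_i=\infty\}$ it tends to infinity. Stopping at $t_i$ and applying Fatou's lemma gives $E[\alpha^{\sigma_i}]\le\bar B^iE[h(X_0,X_0')]$.

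Lemma 6 now gives the *same* lower bound for $\mathcal L(X_{m+T_j})$ and for $\pi=\pi P^mQ^j$. Its mass is $\sum_{i<j}w_i\mathbf P(\sigma_i\le m)$, so

$$\|\mathcal L(X_{m+T_j})-\pi\|\le(1-\epsilon)^j+\sum_{i<j}w_i\mathbf P(\sigma_i\ge m+1).$$

Markov's inequality gives the stated bound.

If $h(x,y)=\frac12(V(x)+V(y))$ with $V\ge1$, then $A_\mu=\sup_CQV$. Hence $\widetilde QV\le(A_\mu-\epsilon)/(1-\epsilon)$ on $C$. Since $h\ge1$, the last assertion follows. ∎

**Remark.** The optimality in Theorem 4 and Example 2 is asymptotic as $\epsilon\to0$. We do not determine the exact worst case for fixed $\epsilon$, and we do not claim that the dependence on $\theta$ in (10) is best possible. When (2) holds and $\epsilon$ is not small, Theorem 5 may give a smaller numerical bound than Theorem 2.

## REFERENCES

D.J. Aldous and H. Thorisson (1993), Shift-coupling. Stoch. Proc. Appl. **44**, 1–14.

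P.H. Baxendale (2005), Renewal theory and computable convergence rates for geometrically ergodic Markov chains. Ann. Appl. Prob. **15**, 700–738.

W. Bednorz (2013), The Kendall theorem and its application to the geometric ergodicity of Markov chains. Applicationes Mathematicae **40**, 129–165.

A. Brown and K. Khare (2026), Hyper-V uniform ergodicity of Markov chains. arXiv:2608.12738.

R. Douc, E. Moulines, and J.S. Rosenthal (2004), Quantitative bounds on convergence of time-inhomogeneous Markov chains. Ann. Appl. Prob. **14**, 1643–1665.

M. Hairer and J.C. Mattingly (2011), Yet another look at Harris' ergodic theorem for Markov chains. In Seminar on Stochastic Analysis, Random Fields and Applications VI, 109–117. Birkhäuser, Basel. Theorem numbers refer to arXiv:0810.2777.

D.C. Jerison (2019), Quantitative convergence rates for reversible Markov chains via strong random times. arXiv:1908.06459.

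L. Mattner and B. Roos (2007), A shorter proof of Kanter's Bessel function concentration bound. Prob. Theory Rel. Fields **139**, 191–205.

S.P. Meyn and R.L. Tweedie (1994), Computable bounds for geometric convergence rates of Markov chains. Ann. Appl. Prob. **4**, 981–1011.

E. Nummelin (1984), General irreducible Markov chains and non-negative operators. Cambridge University Press.

Q. Qin and J.P. Hobert (2021), On the limitations of single-step drift and minorization in Markov chain convergence analysis. Ann. Appl. Prob. **31**, 1633–1659.

G.O. Roberts and J.S. Rosenthal (1997), Shift-coupling and convergence rates of ergodic averages. Stochastic Models **13**, 147–165.

G.O. Roberts and R.L. Tweedie (1999), Bounds on regeneration times and convergence rates for Markov chains. Stoch. Proc. Appl. **80**, 211–229.

J.S. Rosenthal (1995), Minorization conditions and convergence rates for Markov chain Monte Carlo. J. Amer. Stat. Assoc. **90**, 558–566.

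J.S. Rosenthal (2003), Geometric convergence rates for time-sampled Markov chains. J. Theoret. Prob. **16**, 671–688. Theorem numbers refer to the version of April 17, 2003.
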